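\documentclass[10pt]{article}

\usepackage[hmargin=35mm,vmargin=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\euc}[1]{\mathbb{E}_{#1}}
\newcommand{\oproj}[1]{\mathbb{T}_{#1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\yhat}{\widehat{\mathbf{y}}}
\newcommand{\ybar}{\overline{\mathbf{y}}}

\title{Weights, boxes and the outer approximation \\
    algorithm for multiobjective linear programming}
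\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Benson's outer approximation algorithm solves a multiobjective linear
    program by building a polytope in objective space.  Burton and Ozlen
    classified the vertices of this polytope, showed that at least $2^p-1$
    of them are superfluous when there are $p$ objectives, and gave a
    projective version of the algorithm whose target has only $p$
    superfluous vertices.  We give short, self-contained proofs of these
    results.  The classification reduces to maximising a linear function
    over a box.  We also raise the worst-case lower bound on the number of
    superfluous vertices, for $n$ variables and fixed $p \geq 3$, from
    $\Omega(n^{\lfloor (p-1)/2 \rfloor})$ to $2^{\lfloor n/2 \rfloor}$.
\end{abstract}

\section{Introduction} \label{s-intro}

A multiobjective linear program has $p$ linear objectives in $n$
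variables, and as a rule no feasible solution is best for all of them.
One therefore looks for the \emph{efficient} outcomes, where any gain in
one objective must be paid for in another.  The attainable outcomes form a
polytope $Y^=$, and the problem considered here is to list its efficient
vertices.

Algorithms for this problem usually replace $Y^=$ with a larger set that
has the same efficient points.  Three such sets concern us:
\begin{itemize}
    \item the unbounded polyhedron $Y^\leq$ of Dauer and Saleh \cite{ds},
    consisting of everything below $Y^=$;
    \item the polytope $Y^\square$ of Benson \cite{benson}, obtained from
    $Y^\leq$ by bounding each coordinate from below;
    \item the projective polytope $T^\leq$ of Burton and Ozlen \cite{bo},
    obtained from $Y^\leq$ by adding points at infinity.
\end{itemize}

The central theorem of Burton and Ozlen \cite[Theorem~4.10]{bo} says that
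the vertices of $Y^\square$ correspond one-to-one with the efficient
vertices of all $2^p$ subproblems formed by discarding objectives.  They
deduce that $Y^\square$ has at least $2^p-1$ non-efficient vertices, and
sometimes $\Omega(n^{\lfloor (p-1)/2 \rfloor})$.  They also prove that
$T^\leq$ has just $p$, and that outer approximation with target $T^\leq$
is correct and finite \cite[Corollary~4.8 and Theorem~5.5]{bo}.
We prove all of these statements under the same hypotheses.

The only earlier proof of the classification that we know is the one in
\cite{bo}.  It imports Benson's theorem that $Y^\square$ and $Y^=$ have
the same efficient points, passes from points to vertices using the fact
that efficient sets are unions of faces, and then makes three separate
arguments by contradiction with line segments.  We need none of these
steps.  The polytope $Y^\square$ is a union of boxes, and the signs of a
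linear function decide which corner of a box maximises it.  The $2^p$ sign
patterns are the $2^p$ subproblems, and this observation gives both
directions of the theorem at once.

The tools are familiar.  Our one lemma, that efficient vertices are the
unique optima of positive weighted sums, belongs to the theory of
weighted sums developed by Isermann \cite{isermann} and others.  Bachtler
\cite[Lemmas~2.1 and~3.14]{bachtler} derives it from a description of the
vertices of $Y^\leq$; we prove it directly and run his deduction backwards.
Ignoring coordinates of negative weight is a standard device for
anti-blocking polytopes \cite{fulkerson}, and $Y^\square$ is a translate
of one.  For termination of the algorithm we use the known argument that
no face is met twice, as in Hamel, L\"ohne and Rudloff
\cite[Theorem~4.5]{hlr} and Csirmaz \cite[Theorem~6]{csirmaz}, and we
claim no novelty for that step.

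For the worst case, a telescoping sum replaces the dual cyclic polytopes
and tilted hyperplanes of \cite{bo}, and yields an exponential bound.
Polytopes with exponentially large planar projections go back to Murty
\cite{murty}.  The examples closest to ours are the Klee--Minty cube of
G\"artner et~al.\ \cite{ghot} and the lifted parabola of Bach et~al.\
\cite{bdhm}.  The sum itself is a variant of Yarotsky's sawtooth
identity for the square function \cite{yarotsky}, which Beach et~al.\
\cite{bhh} use to build relaxations of quadratic programs.

Sections~\ref{s-prelim} and~\ref{s-proj} set up Euclidean and projective
notation.  Section~\ref{s-eff} determines the vertices of the three sets
above, with the classification appearing as Theorem~\ref{t-square}.
Section~\ref{s-outer} treats the algorithm, and Section~\ref{s-conc}
closes with some remarks.

\section{Preliminaries} \label{s-prelim}

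We keep the notation of \cite{bo}.  Euclidean $d$-space is $\euc{d}$, its
unit vectors are $\be_1,\ldots,\be_d$, and both $\leq$ and $<$ apply to
every coordinate.  A \emph{weight} $\bw \in \R^d$ \emph{exposes} a point
$\bv$ in a set $Z \subseteq \euc{d}$ if $\bv$ is the unique maximiser of
$\bw \cdot \bz$ over $\bz \in Z$.  The \emph{vertices} of a polyhedron are
the points exposed by some weight.  We use only the first properties of
polytopes \cite[Chapters~1--2]{ziegler}.  In particular, a polytope has
finitely many faces, faces of faces are faces, and the vertices form the
smallest set whose convex hull is the polytope.

A \emph{multiobjective linear program} consists of a feasible set
$X = \{\bx \in \euc{n} \mid A\bx = \mathbf{b},\ \bx \geq \bzero\}$,
assumed non-empty and bounded, and a $p \times n$ objective matrix $C$.
Its \emph{outcome set} is the polytope $Y^= = \{C\bx \mid \bx \in X\}$,
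which need not be full-dimensional.  A point $\bv$ of a set $Z$ is
\emph{efficient} if it is the only $\bz \in Z$ with $\bz \geq \bv$.  The
efficient vertices of $Y^=$ are the \emph{efficient extreme outcomes}.

\section{Oriented projective geometry} \label{s-proj}

A point of Stolfi's oriented projective space $\oproj{p}$ \cite{stolfi} is
a non-zero vector $(\bz,t) \in \R^p \times \R$, taken up to positive
scaling.  It is \emph{visible} if $t>0$, in which case we identify it with
$\bz/t \in \euc{p}$, and it is \emph{at infinity} if $t=0$.  A
\emph{projective half-space} is a set $\{h \geq 0\}$, where $h$ is a
non-zero linear form on $\R^{p+1}$.  If some linear form $\ell$ is
positive on a set of points, the \emph{convex hull} of that set consists
of its non-zero non-negative combinations.  A \emph{projective polytope}
is such a hull of finitely many points.

Scaling each point so that $\ell=1$ identifies $\{\ell>0\}$ with a
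$p$-dimensional affine space.  Non-negative combinations become convex
combinations, and the linear forms restrict to precisely the affine
functions.  A projective polytope is thus an ordinary polytope in this
slice, and all the usual notions and results carry over.  For instance, a
point of a projective polytope is a vertex if and only if some linear form
vanishes there and is negative on the rest of the polytope.  (Slicing
plays the role of the projective mapping in \cite[Theorem~5.6]{bo}.)

\section{Efficiency-equivalent polyhedra} \label{s-eff}

We find the vertices of each of our three sets by asking which weights
expose them.

\subsection{Definitions and a lemma on weights}

\begin{lemma} \label{l-weight}
    A point $\bv$ is an efficient vertex of a polytope
    $Z \subseteq \euc{d}$ if and only if some weight $\bw > \bzero$
    exposes $\bv$ in $Z$.
\end{lemma}

\begin{proof}
    If $\bw>\bzero$ exposes $\bv$ then $\bv$ is a vertex, and it is
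    efficient because any other $\bz \geq \bv$ has
    $\bw\cdot\bz > \bw\cdot\bv$.

    For the converse we argue as in Gordan's theorem of the alternative.
    Let $K$ be the convex hull of $\be_1,\ldots,\be_d$ and the vectors
    $\bv-\bu$, where $\bu$ runs over the other vertices of $Z$.  If
    $\bzero \in K$ then some convex combination of those vertices is
    $\geq \bv$.  By efficiency it equals $\bv$, which is impossible for a
    vertex.  So the point $\bw \in K$ nearest the origin is non-zero, and
    $\bw\cdot\bz \geq \bw\cdot\bw > 0$ for all $\bz \in K$.  Taking
    $\bz=\be_i$ shows that $\bw>\bzero$, and taking $\bz=\bv-\bu$ shows
    that $\bw$ exposes $\bv$.
\end{proof}

\begin{defn} \label{d-sets}
    Fix $\yhat \in \euc{p}$ with $\yhat < \by$ for every $\by \in Y^=$,
    and let $\bff_i = (-\be_i,0) \in \oproj{p}$.  Put
    \begin{gather*}
        Y^\leq = \bigcup_{\by \in Y^=} \{\bz \mid \bz \leq \by\}, \qquad
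        Y^\square = \bigcup_{\by \in Y^=}
            \{\bz \mid \yhat \leq \bz \leq \by\}, \\
        T^\leq = \operatorname{conv}
            \bigl(Y^= \cup \{\bff_1,\ldots,\bff_p\}\bigr).
    \end{gather*}
\end{defn}

The first two sets are polyhedra, since $Y^\leq$ is the sum of a polytope
and an orthant and $Y^\square = Y^\leq \cap \{\bz \geq \yhat\}$.  The third
is a projective polytope, since for large $\alpha$ the form
$\ell(\bz,t) = \alpha t - \sum z_i$ is positive on $Y^=$ and at each
$\bff_i$.

\subsection{The vertices of $Y^\leq$ and $T^\leq$}

\begin{corollary} \label{c-leq}
    The vertices of $Y^\leq$ are the efficient extreme outcomes.  The
    vertices of $T^\leq$ are these outcomes together with
    $\bff_1,\ldots,\bff_p$.
\end{corollary}

\begin{proof}
    A weight with some $w_i \leq 0$ exposes nothing in $Y^\leq$, as we can
    always move in the direction $-\be_i$.  A positive weight has the same
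    maximisers on $Y^\leq$ as on $Y^=$.  Lemma~\ref{l-weight} now gives the
    first claim.

    The face $t=0$ of $T^\leq$ is the simplex with vertices
    $\bff_1,\ldots,\bff_p$, and all other vertices of $T^\leq$ lie in
    $Y^=$.  The linear forms vanishing at $\bv \in Y^=$ are
    $(\bz,t) \mapsto \bw\cdot(\bz-t\bv)$.  Such a form is negative at
    every $\bff_i$ exactly when $\bw>\bzero$, and negative on
    $Y^= \setminus \{\bv\}$ exactly when $\bw$ exposes $\bv$ in $Y^=$.
    Lemma~\ref{l-weight} gives the second claim too.
\end{proof}

In particular $T^\leq$ is the convex hull of the $\bff_i$ and the vertices
of $Y^\leq$, which is how it is defined in \cite[Definition~4.4]{bo}.  Its
visible part is $Y^\leq$, directly from Definition~\ref{d-sets}.

\subsection{The vertices of $Y^\square$}

We come to the main theorem.  For $S \subseteq \{1,\ldots,p\}$, let $\pi_S$
be the projection that keeps the coordinates in $S$.  Then $\pi_S(Y^=)$ is
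the outcome set of the subproblem with objectives $S$.

\begin{defn} \label{d-v}
    For $\by \in Y^=$, let $\by^S$ be the point that agrees with $\by$ in
    the coordinates $S$ and with $\yhat$ in all others.  Put
    $V(\emptyset)=\{\yhat\}$, and for $S \neq \emptyset$ put
    \[ V(S) = \bigl\{ \by^S \bigm| \by \in Y^= \text{ and } \pi_S(\by)
        \text{ is an efficient vertex of } \pi_S(Y^=) \bigr\}. \]
\end{defn}

\begin{theorem}[Burton and Ozlen] \label{t-square}
    The vertex set of $Y^\square$ is the disjoint union of the sets
    $V(S)$ over all $S \subseteq \{1,\ldots,p\}$.
\end{theorem}

\begin{proof}
    The boxes $\{\yhat \leq \bz \leq \by\}$ that make up $Y^\square$ have
    sides of positive length.  A weight that exposes a point of
    $Y^\square$ also exposes it in one of these boxes, and so has no zero
    entries.

    Let $\bw$ be any weight without zero entries, and let
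    $S=\{i \mid w_i>0\}$.  Its only maximiser on the box
    $\{\yhat \leq \bz \leq \by\}$ is the corner $\by^S$, with value
    \[ \bw\cdot\by^S \;=\; \pi_S(\bw)\cdot\pi_S(\by)
        \;+\; \sum_{i \notin S} w_i\,\widehat{y}_i . \]
    Every maximiser on $Y^\square$ is therefore such a corner.  The last
    sum does not depend on $\by$, and $\by^S$ and $\pi_S(\by)$ determine
    each other.  Hence $\bw$ exposes $\by^S$ in $Y^\square$ if and only if
    $\pi_S(\bw)$ exposes $\pi_S(\by)$ in $\pi_S(Y^=)$.  As $\pi_S(\bw)$
    can be any positive weight, Lemma~\ref{l-weight} shows that the weights
    with this sign pattern expose exactly the points of $V(S)$.  (When
    $S=\emptyset$, every corner $\by^S$ is $\yhat$.)

    The union is disjoint because $S$ is the set of coordinates in which
    $\by^S$ exceeds $\yhat$.
\end{proof}

The best-case and worst-case bounds follow.

\begin{corollary} \label{c-best}
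    The number of non-efficient vertices of $Y^\square$ is the sum of
    $|V(S)|$ over all proper subsets $S$ of $\{1,\ldots,p\}$.  This is at
    least $2^p-1$.
\end{corollary}

\begin{proof}
    If $S$ is proper then $\by^S \leq \by$ and $\by^S \neq \by$, so
    $\by^S$ is not efficient.  The remaining vertices are exposed by
    positive weights, and so are efficient.  No $V(S)$ is empty, because
    the lexicographically greatest point of a polytope is an efficient
    vertex.
\end{proof}

\begin{corollary} \label{c-worst}
    For all $p \geq 3$ and $n \geq 2$, there is a program with $p$
    objectives and $n$ variables for which $Y^\square$ has at least
    $2^{\lfloor n/2 \rfloor}$ non-efficient vertices.
\end{corollary}

\begin{proof}
    Let $k=\lfloor n/2 \rfloor$.  Take variables $x_j,x_j' \geq 0$ for
    $1 \leq j \leq k$, and one more fixed at zero if $n$ is odd.  With the
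    abbreviations $s_0=1$ and $s_j = 2^j+x_j-x_j'$, impose the equations
    $x_j+x_j'=s_{j-1}$.  Feasible solutions correspond exactly to
    sequences with
    \[ |s_j-2^j| \leq s_{j-1} \qquad (1 \leq j \leq k), \]
    and they form a bounded set.  Squaring gives
    $s_j^2-s_{j-1}^2 \leq 2^{j+1}s_j-4^j$, and summing gives
    \[ s_k^2 \;\leq\; L, \qquad \text{where} \quad
        L = 1+\sum_{j=1}^k \bigl(2^{j+1}s_j-4^j\bigr). \]
    Now choose $s_j = 2^j \pm s_{j-1}$ at every step.  By induction $s_j$
    runs over the odd integers between $0$ and $2^{j+1}$ as the signs
    vary.  All these sequences are therefore feasible, and they have
    $s_k^2=L$.

    Let the first two objectives be $y_1=s_k$ and $y_2=-L$, made linear by
    multiplying their constant terms by $x_1+x_1'=1$.  The other objectives
    are arbitrary.  Then $\pi_{\{1,2\}}(Y^=)$ lies on or below the parabola
    $y_2=-y_1^2$, and contains $(q,-q^2)$ for $2^k$ positive integers $q$.
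    The positive weight $(2q,1)$ exposes this point, because
    $2qy_1+y_2 \leq q^2-(y_1-q)^2$.  So $|V(\{1,2\})| \geq 2^k$ by
    Lemma~\ref{l-weight}, and Corollary~\ref{c-best} applies since
    $p \geq 3$.
\end{proof}

For fixed $p \geq 3$ this implies the bound
$\Omega(n^{\lfloor (p-1)/2 \rfloor})$ of \cite[Corollary~4.12]{bo}.  For
$p \leq 2$ that bound is a constant, and Corollary~\ref{c-best} supplies it.

\section{The outer approximation algorithm} \label{s-outer}

It remains to justify the projective form of Benson's algorithm
\cite[Algorithm~5.4]{bo}, which we restate.

\begin{algorithm}[Burton and Ozlen] \label{a-outer}
    Let $\by^{\max}$ be the vector whose entries are the separate maxima of
    the $p$ objectives.  Let $Q_0 \subseteq \oproj{p}$ be the simplex with
    vertices $\by^{\max},\bff_1,\ldots,\bff_p$, and fix any interior point
    $\ybar$ of $T^\leq$.  For $i=0,1,2,\ldots$ do the following.
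    \begin{enumerate}[Step 1.]
        \item If every visible vertex of $Q_i$ lies in $T^\leq$, output
        these vertices and stop.  Otherwise pick a visible vertex
        $\bv_i \notin T^\leq$.
        \item Find the boundary point $\bx_i$ of $T^\leq$ on the segment
        from $\ybar$ to $\bv_i$.
        \item Pick any projective half-space $\{h_i \geq 0\}$ containing
        $T^\leq$ with $h_i(\bx_i)=0$.
        \item Put $Q_{i+1}=Q_i \cap \{h_i \geq 0\}$ and compute its
        vertices.
    \end{enumerate}
\end{algorithm}

For large $\alpha$ the form $\ell=\alpha t-\sum z_i$ is positive on $Q_0$,
so the whole computation takes place among ordinary polytopes in the slice
$\ell=1$.  There $T^\leq$ is full-dimensional, so the points and
half-spaces called for exist, and Step~4 can use the double description
method \cite{fp} unchanged.

\begin{theorem}[Burton and Ozlen] \label{t-outer}
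    Whatever choices are made, Algorithm~\ref{a-outer} stops, and its
    output is the set of efficient extreme outcomes.
\end{theorem}

\begin{proof}
    For $i<j$ we have $h_i(\ybar)>0$ since $\ybar$ is interior to
    $T^\leq$, and $h_i(\bv_j) \geq 0$ since $\bv_j \in Q_j$.  The point
    $\bx_j$ lies strictly between these two, so
    $h_i(\bx_j)>0=h_j(\bx_j)$.  The faces $T^\leq \cap \{h_i=0\}$ are
    therefore distinct.  There are finitely many faces, so the algorithm
    stops, say at $Q_r$.

    By construction $T^\leq \subseteq Q_r \subseteq Q_0$.  The visible
    vertices of $Q_r$ lie in $T^\leq$ by Step~1.  So do the others, because
    every point of $Q_0$ that is not visible lies in
    $\operatorname{conv}\{\bff_1,\ldots,\bff_p\}$.  Hence $Q_r=T^\leq$,
    and Corollary~\ref{c-leq} identifies the output.
\end{proof}

\section{Conclusions} \label{s-conc}

Weights explain the difference between the targets of the two outer
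approximation algorithms.  Only positive weights expose points of
$Y^\leq$, and they expose exactly the efficient extreme outcomes.  Bounding
the coordinates from below brings the other $2^p-1$ sign patterns into
play, and each contributes the solution of one subproblem.  Adding points
at infinity instead costs one vertex per objective.

By Corollary~\ref{c-worst}, the number of vertices saved can be exponential
in $n$ with only three objectives.  These counts concern the final
polytopes.  They do not bound the intermediate polytopes, and we draw no
conclusion from them about running times.

\small
\begin{thebibliography}{99}

\bibitem{bdhm}
E.~Bach, Y.~Disser, S.~Huiberts and N.~Mosis, \emph{An unconditional lower
bound for the active-set method in almost-linear programming},
arXiv:2507.16648.

\bibitem{bachtler}
O.~Bachtler, \emph{Folklore in multi-objective optimisation},
arXiv:2601.15499, 2026.

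\bibitem{bhh}
B.~Beach, R.~Hildebrand and J.~Huchette, \emph{Compact mixed-integer
programming relaxations in quadratic optimization}, arXiv:2011.08823, 2020.

\bibitem{benson}
H.~P. Benson, \emph{An outer approximation algorithm for generating all
efficient extreme points in the outcome set of a multiple objective linear
programming problem}, J. Global Optim. \textbf{13} (1998), 1--24.

\bibitem{bo}
B.~A. Burton and M.~Ozlen, \emph{Projective geometry and the outer
approximation algorithm for multiobjective linear programming},
arXiv:1006.3085, 2010.

\bibitem{csirmaz}
L.~Csirmaz, \emph{Inner approximation algorithm for solving linear
multiobjective optimization problems}, arXiv:1808.01786, 2018.

\bibitem{ds}
J.~P. Dauer and O.~A. Saleh, \emph{Constructing the set of efficient
objective values in multiple objective linear programs}, European J. Oper.
Res. \textbf{46} (1990), 358--365.

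\bibitem{fp}
K.~Fukuda and A.~Prodon, \emph{Double description method revisited},
Combinatorics and Computer Science, Lecture Notes in Comput. Sci.,
vol.~1120, Springer, 1996, pp.~91--111.

\bibitem{fulkerson}
D.~R. Fulkerson, \emph{Anti-blocking polyhedra}, J. Combin. Theory Ser.~B
\textbf{12} (1972), 50--71.

\bibitem{ghot}
B.~G\"artner, C.~Helbling, Y.~Ota and T.~Takahashi, \emph{Large shadows
from sparse inequalities}, arXiv:1308.2495, 2013.

\bibitem{hlr}
A.~H. Hamel, A.~L\"ohne and B.~Rudloff, \emph{Benson type algorithms for
linear vector optimization and applications}, arXiv:1302.2415, 2013.

\bibitem{isermann}
H.~Isermann, \emph{Proper efficiency and the linear vector maximum
problem}, Oper. Res. \textbf{22} (1974), 189--191.

\bibitem{murty}
K.~G. Murty, \emph{Computational complexity of parametric linear
programming}, Math. Programming \textbf{19} (1980), 213--219.

\bibitem{stolfi}
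J.~Stolfi, \emph{Oriented projective geometry: A framework for geometric
computations}, Academic Press, 1991.

\bibitem{yarotsky}
D.~Yarotsky, \emph{Error bounds for approximations with deep ReLU
networks}, Neural Networks \textbf{94} (2017), 103--114.

\bibitem{ziegler}
G.~M. Ziegler, \emph{Lectures on polytopes}, Graduate Texts in Mathematics,
vol.~152, Springer, 1995.

\end{thebibliography}

\end{document}
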